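# Induction by Reflection with Polynomial Proof Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An axiom scheme such as induction can be traded for finitely many axioms over additional sorts. Schoisswohl and Kovács do this for Peano arithmetic by means of a truth predicate. Conservativity guarantees that the trade preserves theorems, but says nothing about proofs, and familiar finite extensions change proof length by a non-elementary amount.

We show that every theory given by finitely many axioms and schemes, over a finite multi-sorted signature with equality, has a finite conservative extension with new sorts for which Hilbert-style proofs translate in polynomial time in both directions. The theory need not contain arithmetic or code sequences. More generally, a theory over such a signature with polynomial-time recognisable axioms has an extension of this kind exactly when it is polynomially equivalent to a sequence of axioms whose $k$th member can be printed in time polynomial in $k$. Without this condition, there is still a finite conservative extension with a polynomial translation into it and an exponential translation back. An example shows that the exponential cannot be avoided.

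## 1 Introduction

A first-order theorem prover reads finitely many axioms, whereas induction consists of infinitely many. Schoisswohl and Kovács [15] bridge this gap by adding sorts for syntax and environments, together with a satisfaction predicate. Their main theorem is that the resulting finite theory is a conservative extension of Peano arithmetic $\mathbf{PA}$. They also define such an extension for arbitrary inductive datatypes. Their argument is semantic and does not bound the cost of turning a reflective proof into an ordinary proof by induction.

Finite conservative extensions exist in great generality. By Kleene [8] and Craig and Vaught [3], every recursively enumerable theory over a finite signature without finite models has one. Controlling proof length is harder. The finite theories $\mathbf{ACA}_0$ and $\mathbf{GB}$ have non-elementary speed-up over $\mathbf{PA}$ and $\mathbf{ZF}$ [13, 14], and so does compositional truth with internal induction over $\mathbf{PA}$ [6]. Enayat, Łełyk and Wcisło [5] translate several truth theories into $\mathbf{PA}$ in polynomial time. Those theories retain the infinite induction scheme, and the translation relies on formalising model theory inside $\mathbf{PA}$. Pakhomov and Visser [12, Question 4.4] propose comparing finite conservative extensions by their speed-up. Daoud and Pakhomov [4] show that the choice of axioms changes proof length doubly exponentially even for Presburger arithmetic.

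We construct a different reflective extension, whose proofs can be translated back without arithmetising anything in the base theory. Its syntax sort is forced to be infinite only by a Ramsey argument. A proof of size $n$ cannot distinguish this sort from a finite one with about $n^2$ elements, and over a finite syntax sort the truth predicate becomes an explicit formula.

All our results concern finite signatures with equality, polynomial-time recognisable axioms and Hilbert-style proofs. As in [15], extensions may add sorts. We prove the following.

- There is a finite axiom of infinity that can be eliminated from proofs in polynomial time, whatever other structure the infinite sort carries (Section 3).
- Every theory whose $k$th axiom can be printed in time polynomial in $k$, and has length at least $k$, has a finite conservative extension with polynomial-time translations in both directions (Section 4).
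- The same holds for every theory given by finitely many axioms and schemes, including structural induction for finitely many arbitrary datatypes (Section 5).
- Up to polynomial equivalence, the printable theories are the only ones with such an extension. For all other theories an exponential translation back suffices, and for some it is necessary (Section 6).

Several ingredients are borrowed. The satisfaction axioms follow [15]. Colourings without monochromatic triangles are Monk's device for building non-representable cylindric algebras [11]. Alternative semantics derived from algebraic logic give lower bounds on the number of variables in proofs [7]; here we turn such a semantics into a proof translation. Interpreting a finite model of a theory of computation is a step in [12]. Short iterated definitions are due to Ferrante, Rackoff and Solovay (see [14, 1]), and partial truth definitions were applied to schemes by Vaught [17]. The use of bounded reflection in Section 6 follows [2, 9, 13].

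## 2 Preliminaries

**Syntax.** Signatures are finite and multi-sorted. Every sort is non-empty and has an equality $\approx$. Atoms have the form $P(\bar v)$, $u\approx v$ or $f(\bar v)\approx u$, with variables as arguments. We call the predicate symbols, the equalities and the graphs of the function symbols *basic predicates*. Nested terms are abbreviations, as are all logical operators other than $\neg,\to,\forall$.

The size $|\cdot|$ counts symbols. Variable indices are written in unary, so a formula of size at most $m$ contains only variables $x^\sigma_j$ with $j<m$. Up to renaming variables, these conventions affect proof size only polynomially.

**Proofs.** A proof is a sequence of formulas, built from axioms by modus ponens and generalisation. We use a calculus without substitution, in the style of Tarski [16] and Monk [10]. Its logical axioms are a finite complete set of propositional schemes and the following, where $\alpha$ is an atom:

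- (L1) $\forall v(\phi\to\psi)\to(\forall v\phi\to\forall v\psi)$.
- (L2) $\forall v\phi\to\phi$.
- (L3) $\neg\forall v\phi\to\forall v\neg\forall v\phi$.
- (L4) $\forall u\forall v\phi\to\forall v\forall u\phi$.
- (L5) $\alpha\to\forall v\alpha$, if $v$ does not occur in $\alpha$.
- (L6) $u\approx u$; $\exists v\,v\approx u$ for distinct $u,v$; and $u\approx v\to(\alpha\to\alpha')$, where $\alpha'$ replaces one occurrence of $u$ by $v$.
- (L7) For each function symbol, a sentence saying that its graph is total and single-valued.

This calculus is polynomially equivalent to the usual Hilbert calculi. Indeed, (L1)–(L3) make each quantifier an S5 modality. With (L4) and (L5), induction on $\phi$ gives $\phi\to\forall v\phi$ when $v$ is not free in $\phi$. A second induction gives $v\approx u\to(\phi\leftrightarrow\phi[v\mapsto u])$ when $u$ is free for $v$. Then $\exists v\,v\approx u$ yields $\forall v\phi\to\phi[v\mapsto u]$.

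A theory *feasibly* proves a family of formulas if proofs can be computed in time polynomial in their size and in the numerical parameters of the family. We use the following polynomial-time operations without comment: the deduction theorem, renaming, prenexing, replacing equivalents, substituting formulas for predicate letters in a fixed proof, distinguishing polynomially many cases, and evaluating Boolean formulas. Lines can be reused, so the costs of the steps of a meta-level induction add up.

**Theories.** A *theory* is a polynomial-time decidable set of sentences. Let $T$ be a theory over $\Sigma$. An *extension* of $T$ is a theory $E$ over some $\Sigma'\supseteq\Sigma$ that proves all axioms of $T$.

- $E$ is *model-conservative* if the $\Sigma$-reducts of its models are exactly the models of $T$.
- $E$ is *p-equivalent* to $T$ if proofs of $\Sigma$-sentences can be translated in polynomial time from $T$ to $E$ and from $E$ to $T$, preserving the conclusion.

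Either property implies conservativity. For the translation from $T$ to $E$, it is enough that $E$ feasibly proves the axioms of $T$.

A theory is *printable* if it has the form $\{\theta_1,\theta_2,\dots\}$, where $|\theta_k|\ge k$ and $\theta_k$ is computable in time polynomial in $k$.

A *scheme* is a sentence $A(X)$ over $\Sigma$ and an extra predicate letter $X$. Let $\phi$ be a $\Sigma$-formula that shares no variable with $A$ and has distinguished variables $\bar y$. Its *instance* is obtained by replacing each $X(\bar v)$ by $\phi[\bar y\mapsto\bar v]$ and taking the universal closure. By comparing the copies of $\phi$, one can recognise instances and recover a suitable $\phi$ in polynomial time. A theory is *schematic* if it consists of finitely many sentences and all instances of finitely many schemes.

**Boolean variables.** A *Boolean variable* $b$ is a tuple with two variables $u_\sigma,u'_\sigma$ for each sort $\sigma$ of the base signature $\Sigma$. As a formula, $b$ means $\bigwedge_\sigma u_\sigma\approx u'_\sigma$. The sentence $\mathsf{Two}:=\exists b\,\neg b$ says that some sort has two elements. Given $\mathsf{Two}$, Boolean variables can be instantiated with either truth value.

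A *selector* for a list $j_0,\dots,j_k$ is a tuple $r=(b_0,\dots,b_{k-1})$ of Boolean variables. For $i<k$, the formula $[r=j_i]$ says that $b_i$ is the first true one, and $[r=j_k]$ says that none is true. Feasibly from $\mathsf{Two}$, exactly one of these formulas holds, and each holds for some $r$.

The next lemma allows us to assume $\mathsf{Two}$ in all constructions.

**Lemma 1 (Trivial structures).** *For every theory $T$ there is a $\Sigma$-sentence $\delta$ with the following property. If $E$ extends $T+\mathsf{Two}$, then $E^\delta=\{\delta\vee\alpha\mid\alpha\in E\}$ extends $T$. Translations between $T+\mathsf{Two}$ and $E$ yield translations between $T$ and $E^\delta$ with polynomial overhead. If $E$ is finite, printable or model-conservative, then so is $E^\delta$.*

*Proof.* Up to isomorphism, there are finitely many structures in which every sort is a singleton. Let $\delta$ be the disjunction of sentences describing those that satisfy $T$. Then $T\vdash\mathsf{Two}\vee\delta$, by one fixed proof. Quantifiers are vacuous in these structures, so $\delta$ feasibly proves the axioms of $T$ by evaluating their subformulas. Distinguishing $\delta$ from $\neg\delta$ gives the translation into $E^\delta$.

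A proof from $E^\delta$ gives both a proof from $E$ and a proof from $\delta$. Translate the first into $T+\mathsf{Two}$. In the second, read new sorts as singletons, new predicates as false, and new functions as constant, with fresh variables as values. Combine the two results using $\mathsf{Two}\vee\delta$.

Finally, a structure satisfies $E^\delta$ exactly when it satisfies $\delta$ or $E$. This gives model-conservativity, and the other two properties are clear. ∎

## 3 An Axiom of Infinity

Let $\Gamma$ be any signature with a sort $\mathsf{pos}$ and a constant $0$ of that sort. The infinity of $\mathsf{pos}$ is expressed by the sentences
$$\mathsf{Fresh}_k:=\forall a_1,\dots,a_k{:}\mathsf{pos}\ \exists b{:}\mathsf{pos}.\ \bigwedge_i b\not\approx a_i .$$
We replace them by finitely many axioms, changing proof length only polynomially.

### 3.1 Axiomatisation

Add a sort $\mathsf{pt}$ of points and a function $\mathsf{col}:\mathsf{pt}\times\mathsf{pt}\to\mathsf{pos}$. Write $x\prec y$ for $\mathsf{col}(x,y)\not\approx0$. The theory $\mathbf{Inf}$ says that $\prec$ is a strict linear order, that $\forall x\exists y\,x\prec y$, and that no triangle is monochromatic:
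$$x\prec y\wedge y\prec z\to\neg\big(\mathsf{col}(x,y)\approx\mathsf{col}(x,z)\wedge\mathsf{col}(x,z)\approx\mathsf{col}(y,z)\big).$$

**Lemma 2 (Fresh colours).** *Every $\Gamma$-structure in which $\mathsf{pos}$ is infinite expands to a model of $\mathbf{Inf}$. Moreover, $\mathbf{Inf}$ feasibly proves $\mathsf{Fresh}_k$.*

*Proof.* For the first claim, take $\mathbb N$ as the set of points. Give the increasing pairs distinct non-zero colours, and all other pairs the colour $0$.

For the second claim, let $Y$ be a predicate letter on points, and put
$$\begin{aligned}
\mathsf{Unb}[Y]&:=\forall u\exists y\,(u\prec y\wedge Y(y)),\\
\mathsf{Av}[Y,a]&:=\forall x\big(Y(x)\to\exists u\forall y\,(u\prec y\wedge Y(y)\to\mathsf{col}(x,y)\not\approx a)\big),\\
Y'(y)&:=Y(y)\wedge\big(p\approx q\vee(p\prec y\wedge\mathsf{col}(p,y)\approx a)\big).
\end{aligned}$$
There is a fixed proof from $\mathbf{Inf}$ of
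$$\mathsf{Unb}[Y]\to\exists p,q\,\big(\mathsf{Unb}[Y']\wedge\mathsf{Av}[Y',a]\big).\tag{1}$$
If $\mathsf{Av}[Y,a]$ holds, take $p=q$. Otherwise there is a $p$ with $\mathsf{col}(p,y)\approx a$ for unboundedly many $y$ in $Y$. Take this $p$ and any $q\succ p$. Then $Y'$ is unbounded. For $x\prec y$ in $Y'$, the triangle $p,x,y$ forces $\mathsf{col}(x,y)\not\approx a$. This proves (1).

Let $Y_0(y)$ be $y\approx y$. Let $Y_j$ be $Y_{j-1}'$, formed with new variables $p_j,q_j,a_j$. Since $Y$ occurs only once in $Y'$, these formulas have polynomial size. Applying (1) $k$ times, we derive
$$\exists p_1,q_1,\dots,p_k,q_k\Big(\mathsf{Unb}[Y_k]\wedge\bigwedge_{1\le j\le k}\mathsf{Av}[Y_j,a_j]\Big).$$
Choose $x$ in $Y_k$. It lies in every $Y_j$, so each $\mathsf{Av}[Y_j,a_j]$ supplies a bound $u_j$. Obtain a common bound by $k-1$ uses of linearity, and choose $y$ in $Y_k$ above it. Then $\mathsf{col}(x,y)$ differs from every $a_j$. ∎

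### 3.2 Elimination

The theory $\mathbf{Inf}$ has no model with finitely many colours. A single proof, however, mentions only a few points at a time. We can therefore replace the points by the matrix of colours between them.

**Theorem 3 (Elimination).** *Let $H$ be a set of $\Gamma$-sentences. A proof of size $n$ of a $\Gamma$-sentence from $H\cup\mathbf{Inf}$ can be turned, in polynomial time, into a proof over $\Gamma$ of the same sentence from $H\cup\{\mathsf{Fresh}_{n^2+1}\}$.*

*Proof.* Let $V$ be the set of variables of sort $\mathsf{pt}$ in the proof, so $|V|\le n$. Take a matrix $c=(c_{uv})_{u,v\in V}$ of new variables of sort $\mathsf{pos}$. Within this proof, $u\prec v$ means $c_{uv}\not\approx0$, and $u\equiv v$ means $c_{uv}\approx0\wedge c_{vu}\approx0$. Let $\mathsf{Net}$ be the conjunction, over all $u,v,w\in V$, of:

- (N1) $\neg(u\prec v\wedge v\prec u)$.
- (N2) $u\prec w\to u\prec v\vee v\prec w$.
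- (N3) $u\equiv v\to c_{uw}\approx c_{vw}\wedge c_{wu}\approx c_{wv}$.
- (N4) $u\prec v\wedge v\prec w\to\neg(c_{uv}\approx c_{uw}\wedge c_{uw}\approx c_{vw})$.

Call a matrix satisfying $\mathsf{Net}$ a *network*. Conditions (N1) and (N2) imply that $\prec$ is transitive. By $\mathsf{Fresh}_{n^2+1}$, every matrix has a *fresh colour* $b$, different from $0$ and from all its entries.

We need three facts about distinct $x,y\in V$.

**(a) Copying.** *A network can be changed in the entries involving $x$ to a network with $x\equiv y$.*

Replace the index $x$ by $y$ in every entry. Each conjunct of $\mathsf{Net}$ becomes another conjunct, and $y\equiv y$ holds by (N1).

**(b) Moving up.** *A network can be changed in the entries involving $y$ to a network with $x\prec y$.*

Put $c_{yu}=0$ for all $u$, and $c_{uy}=b$ for all $u\ne y$, with $b$ fresh. Now $y$ lies strictly above all other indices and is joined to them by one colour, so (N1)–(N3) hold. A triangle $u\prec v\prec y$ has $c_{uv}\not\approx b$, so (N4) holds.

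**(c) Amalgamation.** *If all conjuncts of $\mathsf{Net}$ that do not mention both $x$ and $y$ hold, then $c_{xy}$ and $c_{yx}$ can be chosen so that $\mathsf{Net}$ holds.*

Let $W=V\setminus\{x,y\}$. Suppose that $x\equiv w$ for some $w\in W$. Put $c_{xy}=c_{wy}$ and $c_{yx}=c_{yw}$. By (N3), every entry now equals the entry with $x$ replaced by $w$. Hence each conjunct follows from one that does not mention $x$. The case $y\equiv w$ is symmetric.

Otherwise every member of $W$ is strictly comparable with both $x$ and $y$. Let $b$ be fresh. If $y\prec w\prec x$ for some $w\in W$, put $c_{yx}=b$ and $c_{xy}=0$. If there is no such $w$, put $c_{xy}=b$ and $c_{yx}=0$.

No triple $\{x,y,u\}$ with $u\in W$ carries a cycle. In the second case this is the case assumption. In the first case, a cycle $y\prec x\prec u\prec y$ would give $w\prec u$ through $x$ and $u\prec w$ through $y$, contradicting (N1). Thus $\prec$ linearly orders $\{x,y\}$ and each such triple, which gives the remaining instances of (N1)–(N3). Each remaining triangle has exactly one edge of colour $b$, which gives (N4).

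The formal proofs of (a)–(c) are feasible. There are $O(n)$ cases and $O(n^3)$ conjuncts. In each case, each conjunct follows from boundedly many assumptions by one of finitely many fixed proofs.

**The translation.** Let $\bar c_x$ list the entries involving $x$, and put
$$\Box_x\chi:=\forall\bar c_x\,(\mathsf{Net}\to\chi).$$
Obtain $\psi^*$ from $\psi$ by replacing $\mathsf{col}(x,y)\approx a$ by $c_{xy}\approx a$, equations $x\approx y$ between points by $x\equiv y$, and quantifiers $\forall x$ over points by $\Box_x$. Formulas over $\Gamma$ are unchanged. We derive $\mathsf{Net}\to\psi^*$ for every line $\psi$ of the given proof.

*Rules, propositional axioms and $H$.* Generalisation on a point $x$ becomes generalisation on $\bar c_x$. Generalisation on any other variable of the proof is permitted because that variable is not free in $\mathsf{Net}$. The rest is immediate.

*(L1)–(L3) and (L5).* For a quantifier over points, these follow from the definition of $\Box_x$. Here we use that $\bar c_x$ is not free in $\Box_x\chi$, nor in $\alpha^*$ when $x$ does not occur in $\alpha$. For other quantifiers they remain ordinary quantifier laws.

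*(L4).* A quantifier over another sort commutes with $\Box_x$. It remains to prove $\Box_x\Box_y\chi\to\Box_y\Box_x\chi$ at a network $c$, for $x\neq y$. Let $c''$ be a network reached from $c$ by changing first $\bar c_y$ and then $\bar c_x$. The two matrices agree on entries involving neither index. Form $c'$ by taking the entries not involving $x$ from $c$, those not involving $y$ from $c''$, and the remaining two from (c). Then $c'$ is a network. It differs from $c$ only in $\bar c_x$, and from $c''$ only in $\bar c_y$. So $\Box_x\Box_y\chi$ at $c$ yields $\chi$ at $c''$.

*(L6) and (L7).* For points, the three axioms in (L6) follow from (N1), (a) and (N3), respectively. For other sorts they remain equality axioms. The relation $c_{xy}\approx a$ is total and single-valued in $a$.

*Axioms of $\mathbf{Inf}$.* The order and triangle axioms follow from (N1), (N2), (N4) and the definition of $\equiv$. The axiom $\forall x\exists y\,x\prec y$ follows from (b).

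The last line gives $\mathsf{Net}\to\phi$, where $\phi$ is the original conclusion. The matrix with all entries $0$ is a network, so $\phi$ follows. ∎

## 4 Reflective Extension

Fix a printable theory $\Theta=\{\theta_1,\theta_2,\dots\}$ over $\Sigma$. By Lemma 1 we may conjoin $\mathsf{Two}$ to its axioms, so we assume $\Theta\vdash\mathsf{Two}$.

In [15], formulas are built by total constructors. We instead name formulas by their positions in a list. The syntactic axioms then have finite models, and only $\mathbf{Inf}$ demands that the list goes on.

### 4.1 Signature

Let $\psi_0,\psi_1,\dots$ list the subformulas of $\theta_1$, then those of $\theta_2$, and so on, each after its own subformulas.

Fix a deterministic multi-tape Turing machine that starts on blank one-way infinite tapes, with all heads on cell $0$. It runs forever and never moves left of cell $0$. It *announces* facts about the list by entering special states. If its heads are at positions $h_0,h_1,\dots$, these states have the following meanings.

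| State | Announcement |
|---|---|
| $q_P$, for a basic predicate $P$ of $\Sigma$ | $\psi_{h_0}=P(x_{h_1},\dots,x_{h_r})$, with the sorts required by $P$ |
| $q_\neg$ | $\psi_{h_0}=\neg\psi_{h_1}$ |
| $q_\to$ | $\psi_{h_0}=(\psi_{h_1}\to\psi_{h_2})$ |
| $q_\sigma$, for a sort $\sigma$ of $\Sigma$ | $\psi_{h_0}=\forall x^\sigma_{h_1}\psi_{h_2}$ |
| $q_{\mathrm{ax}}$ | $\psi_{h_0}\in\Theta$ |

The machine announces the forms of $\psi_0,\psi_1,\dots$ in order, always referring to earlier entries for subformulas. After finishing the subformulas of $\theta_k$, it announces that $\theta_k$ is an axiom. It enters the special states on no other occasion. Since $\Theta$ is printable, we can arrange that $\theta_k$ is announced within polynomially many steps in $k$.

The *reflective signature* $\Gamma$ adds the following new symbols to $\Sigma$.

- **Positions.** A sort $\mathsf{pos}$ with $0$, a successor function $s$ and an order $<$. We write $\underline i$ for $s^i(0)$.
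- **Computation.** Predicates $\mathsf{St}_q(t)$ and $\mathsf{Cell}_{j,a}(t,p)$ and functions $h_j(t)$ on $\mathsf{pos}$, for all states $q$, tapes $j$ and tape symbols $a$.
- **Environments.** A sort $\mathsf{env}$ with $\mathsf{eval}_\sigma:\mathsf{env}\times\mathsf{pos}\to\sigma$ and $\mathsf{push}_\sigma:\mathsf{env}\times\mathsf{pos}\times\sigma\to\mathsf{env}$.
- **Satisfaction.** A predicate $\mathsf{Sat}$ on $\mathsf{env}\times\mathsf{pos}$.

### 4.2 Axiomatisation

The finite theory $R$ consists of the universal closures of the following formulas.

**Positions.** The relation $<$ is a strict linear order with least element $0$, and
$$t<u\to t<s(t)\wedge\neg\,u<s(t).$$

**Computation.** At time $0$ the state is initial, all heads are at $0$, and all cells are blank. For each transition that reads $(a_j)_j$ in state $q$, writes $(b_j)_j$ and enters $q'$, we have
$$t<s(t)\wedge\mathsf{St}_q(t)\wedge\bigwedge_j\mathsf{Cell}_{j,a_j}(t,h_j(t))\to\mathsf{St}_{q'}(s(t))\wedge\bigwedge_j\big(\mathsf{Cell}_{j,b_j}(s(t),h_j(t))\wedge\mathsf{Move}_j\big).$$
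Here $\mathsf{Move}_j$ is $h_j(s(t))\approx h_j(t)$ if head $j$ stays, and $h_j(s(t))\approx s(h_j(t))$ if it moves right. If it moves left, $\mathsf{Move}_j$ is
$$\forall p\,\big(p<s(p)\wedge s(p)\approx h_j(t)\to h_j(s(t))\approx p\big).$$
Other cells keep their contents:
$$t<s(t)\wedge p\not\approx h_j(t)\wedge\mathsf{Cell}_{j,a}(t,p)\to\mathsf{Cell}_{j,a}(s(t),p).$$

**Environments.** These are the axioms of [15]:
$$\begin{aligned}
&\mathsf{eval}_\sigma(\mathsf{push}_\sigma(e,v,x),v)\approx x,\\
&v\not\approx w\to\mathsf{eval}_\sigma(\mathsf{push}_\sigma(e,w,x),v)\approx\mathsf{eval}_\sigma(e,v),\\
&\mathsf{eval}_\sigma(\mathsf{push}_\tau(e,w,x),v)\approx\mathsf{eval}_\sigma(e,v)\qquad(\sigma\ne\tau).
\end{aligned}$$

**Satisfaction.** Writing $h_j$ for $h_j(t)$:
$$\begin{aligned}
\mathsf{St}_{q_P}(t)&\to\big(\mathsf{Sat}(e,h_0)\leftrightarrow P(\mathsf{eval}_{\sigma_1}(e,h_1),\dots,\mathsf{eval}_{\sigma_r}(e,h_r))\big),\\
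\mathsf{St}_{q_\neg}(t)&\to\big(\mathsf{Sat}(e,h_0)\leftrightarrow\neg\mathsf{Sat}(e,h_1)\big),\\
\mathsf{St}_{q_\to}(t)&\to\big(\mathsf{Sat}(e,h_0)\leftrightarrow(\mathsf{Sat}(e,h_1)\to\mathsf{Sat}(e,h_2))\big),\\
\mathsf{St}_{q_\sigma}(t)&\to\big(\mathsf{Sat}(e,h_0)\leftrightarrow\forall y{:}\sigma.\ \mathsf{Sat}(\mathsf{push}_\sigma(e,h_1,y),h_2)\big),\\
\mathsf{St}_{q_{\mathrm{ax}}}(t)&\to\mathsf{Sat}(e,h_0).
\end{aligned}$$

The *reflective extension* of $\Theta$ is the finite theory $\dot\Theta:=R\cup\mathbf{Inf}$.

### 4.3 Truth Predicate

Let $D_N$ be the set of those $i$ for which the form of $\psi_i$ is announced by time $N$. Head positions at time $t$ are at most $t$. So each $i\in D_N$ is at most $N$, and the variables of $\psi_i$ lie in $\bar x=(x^\sigma_j)_{\sigma,\,j\le N}$. Moreover, $\psi_i$ is a subformula of some $\theta_k$ with $k\le N+1$, so its size is polynomial in $N$. Put
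$$\mathsf{Agree}(e,\bar x):=\bigwedge_{\sigma,\ j\le N}\mathsf{eval}_\sigma(e,\underline j)\approx x_j^\sigma .$$

**Theorem 4 (Truth predicate).** *For $i\in D_N$, the theory $\dot\Theta$ feasibly proves*
$$\mathsf{Agree}(e,\bar x)\to\big(\mathsf{Sat}(e,\underline i)\leftrightarrow\psi_i\big).\tag{2}$$
*Consequently, $\dot\Theta$ feasibly proves $\theta_k$.*

*Proof.* By induction on $i\le N$, derive
$$\underline0<\dots<\underline i\qquad\text{and}\qquad\forall u\Big(\bigvee_{j\le i}u\approx\underline j\ \vee\ \underline i<u\Big).$$
For the step, Lemma 2 supplies $\mathsf{Fresh}_{i+1}$, and hence an element above $\underline i$. The position axioms then make $\underline{i+1}$ the immediate successor of $\underline i$.

The numerals up to $\underline N$ are therefore provably distinct. By induction on $t\le N$, the computation axioms give the actual state, head positions and contents of cells $0,\dots,N$ at time $t$. Thus the satisfaction clause of every announcement made by time $N$ is available.

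We now derive (2) by induction on $i$. Atoms and connectives follow directly from their clauses. Suppose $\psi_i=\forall x_j^\sigma\psi_l$, and let $y$ be new. The environment axioms and the distinctness of the numerals give
$$\mathsf{Agree}(e,\bar x)\to\mathsf{Agree}\big(\mathsf{push}_\sigma(e,\underline j,y),\ \bar x[x_j^\sigma\mapsto y]\big).$$
Apply (2) for $l$, quantify over $y$, and use the clause for $q_\sigma$. Altogether there are polynomially many steps, each of polynomial size.

Finally, choose $N$ polynomial in $k$ such that $\theta_k=\psi_i$ is announced as an axiom by time $N$. We obtain $\mathsf{Sat}(e,\underline i)$. Since $\exists\bar x\,\mathsf{Agree}(e,\bar x)$ holds and $\theta_k$ is closed, (2) yields $\theta_k$. ∎

### 4.4 Conservativeness

**Theorem 5 (Reflective extension).** *Every printable theory has a finite, model-conservative, p-equivalent extension.*

*Proof.* By Lemma 1 it suffices to treat $\Theta$ and $\dot\Theta$ as above. Theorem 4 gives the translation into $\dot\Theta$, and shows that reducts of models of $\dot\Theta$ satisfy $\Theta$.

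Conversely, let $\mathcal M\models\Theta$. Interpret $\mathsf{pos}$ by $\mathbb N$, with the actual run of the machine. Let $\mathsf{env}$ be the set of variable assignments in $\mathcal M$, with lookup and update. Let $\mathsf{Sat}(e,i)$ hold if $e$ satisfies $\psi_i$. This is a model of $R$, and by Lemma 2 it expands to a model of $\dot\Theta$.

It remains to translate a $\dot\Theta$-proof of size $n$ of a $\Sigma$-sentence $\phi$. Put $N=n^2+1$.

**(1) Removing the points.** Theorem 3 gives a proof of $\phi$ from $R+\mathsf{Fresh}_N$. We may replace $\mathsf{Fresh}_N$ by the sentence that there are $N+1$ distinct positions. Indeed, from that sentence we derive, by induction on $j\le N$, that there are $N+1-j$ distinct positions different from $a_1,\dots,a_j$. Each step discards the position equal to $a_{j+1}$, or the last position if there is none, and has $O(N)$ cases.

**(2) Interpreting the remaining sorts.** Let $\mathcal C_N$ be the structure on $\{0,\dots,N\}$ with the usual order, with $s(i)=\min(i+1,N)$, and with the run of the machine up to time $N$. It satisfies the position and computation axioms. The guard $t<s(t)$ excludes a step from time $N$, and no head passes position $N$ before that time.

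We interpret $\Gamma$ in $\Sigma$, leaving $\Sigma$ unchanged. A position becomes a selector for $0,\dots,N$. Each basic predicate of $\mathcal C_N$, including equality, becomes the disjunction of the formulas $\bigwedge_l[r_l=j_l]$ over its tuples $\bar j$. An environment becomes a tuple $\bar e=(e^\sigma_j)_{\sigma,\,j\le N}$, with componentwise equality. The other atoms are translated by
$$\begin{aligned}
\mathsf{eval}_\sigma(e,r)\approx y\quad&\mapsto\quad\bigvee_{j\le N}\big([r=j]\wedge y\approx e^\sigma_j\big),\\
\mathsf{push}_\sigma(e,r,y)\approx e'\quad&\mapsto\quad\bigvee_{j\le N}\big([r=j]\wedge\bar e'\approx\bar e[e^\sigma_j\mapsto y]\big),\\
\mathsf{Sat}(e,r)\quad&\mapsto\quad\bigvee_{i\in D_N}\big([r=i]\wedge\psi_i[\bar x\mapsto\bar e]\big).
\end{aligned}$$
These formulas have polynomial size. They feasibly respect the translated equalities, since selectors occur only in the formulas $[r=j]$. Hence the rules, the propositional axioms and (L1)–(L6) translate feasibly.

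**(3) Proving the translated axioms.** Selectors for $0,\dots,N$ witness the existence of $N+1$ distinct positions.

What is left are the finitely many sentences in $R$ and (L7). In each of them, expand the quantifiers over selectors into conjunctions or disjunctions over $0,\dots,N$, and evaluate the atoms of $\mathcal C_N$. Each sentence has a fixed number of quantifiers, so this is a feasible equivalence.

The position and computation axioms become true Boolean formulas without variables. The environment axioms and the new instances of (L7) become such formulas too, or immediate equality facts about tuples. Each of the first four satisfaction axioms leaves one equivalence for every relevant announcement. After the equations defining $\mathsf{eval}$ and $\mathsf{push}$ are eliminated, its two sides are the same formula up to bound variables. The last satisfaction axiom leaves the sentences $\theta_k$ announced by time $N$, and these are axioms of $\Theta$.

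The interpretation leaves $\phi$ unchanged, so we have computed a $\Theta$-proof of $\phi$ in polynomial time. ∎

## 5 Induction by Reflection

An induction scheme has exponentially many instances of size at most $m$, so Theorem 5 does not apply to it directly. We show that one instance of polynomial size implies all of them.

### 5.1 Tables

Let $\Sigma'\supseteq\Sigma$, fix $m$, and let $\bar x$ list the variables $x_j^\sigma$ of $\Sigma'$ with $j<m$. An *instruction* for row $i<m$ is either a $\Sigma'$-atom $\alpha$ in these variables, or one of
$$(\neg,j),\qquad(\to,j,k),\qquad(\forall v,j),\qquad\text{where }j,k<i\text{ and }v\in\bar x.$$
It is a *$\Sigma$-instruction* if it mentions no sort or symbol outside $\Sigma$. Given formulas $X_0,X_1,\dots$ and an instruction $I$, we write $I(X)$ for $\alpha$, $\neg X_j$, $X_j\to X_k$ or $\forall vX_j$, respectively.

A *table* chooses one instruction for each row, so that each row *spells* a formula. Every formula of size at most $m$ is spelled by the last row of some table. There are polynomially many instructions. We represent a table by a tuple $p$ of selectors, one for each row, disjoint from $\bar x$. The formula $[i:I]$ says that row $i$ has instruction $I$.

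**Lemma 6 (Tables).** *There are $\Sigma'$-formulas $S_i(p,\bar x)$ for $i<m$, computable in time polynomial in $m$, such that $\mathsf{Two}$ feasibly proves*
$$[i:I]\to\big(S_i\leftrightarrow I(S)\big)\tag{3}$$
*for all instructions $I$. Likewise, there are $\Sigma$-formulas $S_i^\Sigma$ satisfying (3) for all $\Sigma$-instructions.*

*Proof.* Let $r$ be a selector for the rows, and let $\bar z=(p,r,\bar x)$. For a predicate letter or formula $X(\bar z)$, put $X_j:=\exists r\,([r=j]\wedge X(\bar z))$ and
$$\Phi_i(X):=\Big([r=i]\wedge\bigvee_I\big([i:I]\wedge I(X)\big)\Big)\vee\big(\neg[r=i]\wedge X(\bar z)\big).$$
Suppose we have formulas $W_0,\dots,W_m$ of polynomial size with feasible proofs of $W_{i+1}\leftrightarrow\Phi_i(W_i)$. Stage $i$ changes only row $i$. Hence $S_j:=(W_m)_j$ is equivalent to $(W_i)_j$ for every $i>j$, and (3) follows.

We obtain the $W_i$ by the method of short iterated definitions [14, 1]. For a Boolean variable $b$, we define formulas $G_i(\bar z,b)$, set $W_i:=\exists b\,(b\wedge G_i)$, and maintain
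$$G_i(\bar z,b)\leftrightarrow(b\leftrightarrow W_i(\bar z)).\tag{4}$$
Start with $G_0:=\neg b$. Write $b\leftrightarrow\Phi_i(X)$ in prenex form as $Q\bar y\,M(X(\bar t_1),\dots,X(\bar t_l))$, where the $\bar t_j$ are tuples of variables. Using new variables, let $G_{i+1}$ be
$$Q\bar y\ \exists b_1,\dots,b_l\Big(M(b_1,\dots,b_l)\wedge\forall\bar z',b'\Big(\bigvee_j\big(\bar z'\approx\bar t_j\wedge(b'\leftrightarrow b_j)\big)\to G_i(\bar z',b')\Big)\Big).$$
By (4), the last conjunct is equivalent to $\bigwedge_j(b_j\leftrightarrow W_i(\bar t_j))$. So $G_{i+1}\leftrightarrow(b\leftrightarrow\Phi_i(W_i))$. This gives both $W_{i+1}\leftrightarrow\Phi_i(W_i)$ and (4) for $i+1$. Since $G_i$ occurs only once in $G_{i+1}$, all formulas and proofs have polynomial size.

For $S_i^\Sigma$, omit the other instructions from $\Phi_i$ and the other sorts from $\bar x$. ∎

Suppose $p$ is assumed to select a given table. Induction on the rows, using (3), then feasibly proves each $S_i$ equivalent to the formula spelled by row $i$. The same holds for $S_i^\Sigma$ when that formula is over $\Sigma$.

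### 5.2 Arbitrary Schemes

**Theorem 7 (Schemes).** *Every schematic theory has a finite, model-conservative, p-equivalent extension.*

*Proof.* By Lemma 1, assume that $\mathsf{Two}$ is an axiom of the given theory $T$. Use Lemma 6 with $\Sigma'=\Sigma$. For each scheme $A(X)$, fix distinct variables $\bar y$ of the argument sorts of $X$. We consider only those $m$ for which all these variables belong to $\bar x$, and rename the variables of $A$ where necessary.

Let $\theta_m$ be the conjunction of the finitely many separate axioms of $T$ and, for each scheme, its instance for $S_{m-1}(p,\bar x)$. In that instance $\bar y$ is distinguished, while $p$ and the rest of $\bar x$ are universally quantified parameters. The sentences $\theta_m$ form a printable theory, and $T$ feasibly proves them.

Conversely, take the instance of $A$ for some formula $\phi$. Rename so that the distinguished variables of $\phi$ are $\bar y$, and take the least admissible $m\ge|\phi|$. In $\theta_m$, instantiate $p$ with a table whose last row spells $\phi$. Replacing $S_{m-1}$ by the equivalent formula $\phi$ yields the required instance, feasibly.

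So $T$ is p-equivalent to a printable theory with the same models, and Theorem 5 applies. ∎

### 5.3 Natural Numbers and Arbitrary Datatypes

An inductive datatype is a sort $\tau$ with a finite set of constructors. Its structural induction axioms are $\mathsf{Prem}[\phi]\to\forall x{:}\tau.\,\phi[x]$, where
$$\mathsf{Prem}[\phi]:=\bigwedge_{c\text{ constructor}}\forall x_1,\dots,x_k\Big(\bigwedge_{x_i\text{ of sort }\tau}\phi[x_i]\to\phi[c(x_1,\dots,x_k)]\Big).$$

**Corollary 8 (Induction).** *Let $T$ consist of finitely many sentences and the structural induction axioms, with or without parameters, of finitely many datatypes. Then $T$ has a finite, model-conservative, p-equivalent extension.*

*Proof.* With parameters, $T$ is schematic. It remains to show that induction without parameters feasibly proves induction with parameters $\bar z$. Put $\phi'[x]:=\forall\bar z\,(\mathsf{Prem}[\phi]\to\phi[x])$. Assume $\phi'$ for the recursive arguments of a constructor, and assume $\mathsf{Prem}[\phi]$ for some $\bar z$. Then $\phi$ holds for those arguments, and hence for the constructed value. This proves $\mathsf{Prem}[\phi']$ in pure logic. Induction for $\phi'$ now gives induction for $\phi$. ∎

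The corollary covers $\mathbf{PA}$, the case proved conservative in [15]. It equally covers Presburger arithmetic with induction, and theories of lists or trees with no arithmetic at all.

## 6 Arbitrary Theories

We now prove the converse of Theorem 5, and then consider theories to which it does not apply.

### 6.1 Characterisation

Let $F$ be a finite theory over $\Sigma'\supseteq\Sigma$ that proves $\mathsf{Two}$. Let $m$ be at least the size of each axiom of $F$ and of each sentence in (L7). We describe $F$-proofs by tables over $\Sigma'$.

A *pattern* is an axiom of $F$, or a logical axiom in which the formula letters $\phi,\psi,\dots$ are left uninstantiated. Its variables and atoms are chosen over $\bar x$, subject to the side conditions. A *match* at row $i$ assigns a row to every node of a pattern. It assigns $i$ to the root, earlier rows to children than to their parents, and one common row to all occurrences of a formula letter. The match asserts the formulas $[j:I]$ required by the nodes that are not formula letters.

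Patterns have boundedly many nodes, so there are polynomially many matches. Let $\mathsf{Ax}_i$ be the disjunction of the matches at row $i$.

Take Boolean variables $g_i$ and $l_{d,i}$, for $i<m$ and $d\le m$. They certify, respectively, that row $i$ is a $\Sigma$-formula and that it is derivable in $d$ steps. Let $\mathsf{Ok}_m(p,g,l)$ be the conjunction of these conditions:

- If $g_i$, then row $i$ has a $\Sigma$-instruction, and $g_j$ holds for each row $j$ to which it refers.
- Every $l_{0,i}$ is false.
- For $d<m$, if $l_{d+1,i}$, then
$$l_{d,i}\ \vee\ \mathsf{Ax}_i\ \vee\ \bigvee_{j,k}\big(l_{d,j}\wedge l_{d,k}\wedge[k:(\to,j,i)]\big)\ \vee\ \bigvee_{j,v}\big(l_{d,j}\wedge[i:(\forall v,j)]\big).$$

Let $\bar x_\Sigma$ be the part of $\bar x$ whose sorts lie in $\Sigma$. Define the $\Sigma$-sentence
$$\rho_m:=\mathsf{Two}\wedge\forall p,g,l\Big(\mathsf{Ok}_m\to\bigwedge_i\big(g_i\wedge l_{m,i}\to\forall\bar x_\Sigma\,S_i^\Sigma\big)\Big).$$

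**Lemma 9 (Bounded reflection).**

1. *$F$ feasibly proves $\rho_m$.*
2. *From an $F$-proof of size at most $m$ of a $\Sigma$-sentence $\phi$, one can compute values of $p,g,l$ satisfying $\mathsf{Ok}_m\wedge g_i\wedge l_{m,i}$, where row $i$ spells $\phi$. The distinct subformulas of $\phi$ may occupy the first rows, in any order that puts each after its own subformulas. One can also compute a proof of $\phi$ from $\rho_m$ over $\Sigma$. Both computations take time polynomial in $m$.*

*Proof.* For the first part, assume $\mathsf{Ok}_m$. We derive $l_{d,i}\to\forall\bar x\,S_i$ for all $i$, by induction on $d$. Under a match at row $i$, (3) makes $S_i$ equivalent to the pattern with formulas $S_j$ substituted for its formula letters. The result is an axiom, because our calculus puts no side conditions on formula letters. The cases of modus ponens and generalisation follow from (3) and the induction hypothesis.

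A second induction, on $i$, gives $g_i\to\forall\bar x\,(S_i\leftrightarrow S_i^\Sigma)$. Together these yield $\rho_m$. Each step distinguishes polynomially many cases.

For the second part, give every distinct subformula in the proof one row, and fill the unused rows with atoms. Let $g$ mark the subformulas of $\phi$. Let $l_{d,j}$ hold when row $j$ is the row of one of the first $d$ lines. Then $\mathsf{Ok}_m\wedge g_i\wedge l_{m,i}$ is true, and is proved by evaluation. So $\rho_m$ gives $S_i^\Sigma$, which is feasibly equivalent to $\phi$. ∎

**Theorem 10 (Characterisation).** *For a theory $T$ over $\Sigma$, the following are equivalent.*

1. *$T$ has a finite p-equivalent extension.*
2. *$T$ is p-equivalent to a printable theory over $\Sigma$.*
3. *$T$ has a finite, model-conservative, p-equivalent extension.*

*Proof.* The second statement implies the third by Theorem 5, and the third implies the first. Suppose that $F$ is a finite p-equivalent extension of $T$. By the deduction theorem, $F+\mathsf{Two}$ is p-equivalent to $T+\mathsf{Two}$. By Lemma 9, it is also p-equivalent to the printable theory formed by its sentences $\rho_m$. Lemma 1 removes $\mathsf{Two}$. ∎

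### 6.2 Exponential Bounds

**Theorem 11 (Upper bound).** *Every theory $T$ with polynomial-time decidable axioms has a finite model-conservative extension such that proofs translate into it in polynomial time, and its proofs of $\Sigma$-sentences of size $n$ translate back in time $2^{n^{O(1)}}$, where $n$ is the size of the proof.*

*Proof.* By Lemma 1, assume $\mathsf{Two}\in T$. Use tables over $\Sigma$. In time polynomial in $m$, construct a Boolean circuit that tests whether the last row of a table spells an axiom of $T$ of size at most $m$. Let $\mathsf{Acc}_m(p)$ say that there are Boolean values for the gates that describe an accepting computation on $p$. Put
$$\theta_m:=\mathsf{Two}\wedge\forall p\,\big(\mathsf{Acc}_m(p)\to\forall\bar x\,S_{m-1}\big).$$
These sentences form a printable theory. It feasibly proves the axioms of $T$, by instantiating $p$ and the gate values.

Conversely, a $T$-proof of $\theta_m$ can be computed in time $2^{m^{O(1)}}$, by distinguishing all truth values of $p$ and the gates. In each case, either the values do not describe an accepting computation, or $S_{m-1}$ is feasibly equivalent to an axiom of $T$. Now apply Theorem 5. ∎

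The exponential bound cannot be replaced by a polynomial one, whatever finite extension is used. The reason is that a finite theory can reflect on exponentially many short proofs at once.

**Theorem 12 (Lower bound).** *There is a consistent theory $T$ with polynomial-time decidable axioms and the following property. Let $F$ be any finite extension in which the axioms of $T$ have proofs of polynomial size. Then there are theorems $\gamma_n$ of $T$ that have $F$-proofs of size $n^{O(1)}$, but no $T$-proofs of size less than $2^n$.*

*Proof.* The signature has one sort, the symbols $0$ and $s$, unary predicates $\mathsf{In},\mathsf{Out},Q$, and binary predicates $E_0,E_1$. The theory $T$ has the following axioms.

- The sentence $\mathsf{Two}$.
- For every $n\geq1$ and $w\in\{0,1\}^n$, the sentence
$$\alpha_w:=\forall x_0,\dots,x_n\big(\mathsf{In}(x_0)\to E_{w_1}(x_0,x_1)\to\dots\to E_{w_n}(x_{n-1},x_n)\to\mathsf{Out}(x_n)\big),$$
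where implication associates to the right.
- The sentence $Q(\underline e)\wedge\underline n\approx\underline n\wedge\underline t\approx\underline t\to\tau$, whenever the $e$th Turing machine, on input $1^n$, outputs within $t$ steps a sentence $\tau$ in the language of equality.

The numerals are unary, so this set is polynomial-time decidable. It has a model on $\mathbb N$ with $Q$ empty and $\mathsf{Out}$ everywhere true.

Let $F$ be as in the statement. Choose a polynomial $m=m(n)$, large enough for Lemma 9, such that every $\alpha_w$ with $|w|=n$ has an $F$-proof of size at most $m$.

List the subformulas of $\alpha_w$ in rows $0,\dots,r$, in an order independent of $w$, each after its own subformulas. Only the $n$ rows holding the atoms $E_{w_j}(x_{j-1},x_j)$ depend on $w$. For Boolean variables $\bar b=b_1,\dots,b_n$, there is therefore a Boolean formula $\mathsf{Shape}_n(\bar b,p)$ of polynomial size saying that $p$ begins with these rows for the word $\bar b$. Put
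$$\tau_n:=\forall\bar b\ \exists p,g,l\ \big(\mathsf{Shape}_n\wedge\mathsf{Ok}_m\wedge g_r\wedge l_{m,r}\big).$$
This sentence uses only equality. By the second part of Lemma 9, it is true in every structure with at least two elements. Some machine $e$ outputs $\tau_n$ on input $1^n$ in polynomial time, for every $n\ge1$; on the empty input let it output $\mathsf{Two}$. By the third group of axioms, $F$ has proofs of polynomial size of $Q(\underline e)\to\tau_n$.

Obtain $\beta_n(\bar b)$ from $\alpha_w$ by replacing each $E_{w_j}(x_{j-1},x_j)$ by
$$\big(b_j\wedge E_1(x_{j-1},x_j)\big)\vee\big(\neg b_j\wedge E_0(x_{j-1},x_j)\big).$$
By (3), $F$ feasibly proves $\mathsf{Shape}_n\to(S_r^\Sigma\leftrightarrow\beta_n)$. Combining this with $\rho_m$ and $Q(\underline e)\to\tau_n$, we get $F$-proofs of polynomial size of
$$\gamma_n:=Q(\underline e)\to\forall\bar b\ \beta_n(\bar b).$$
The theory $T$ also proves $\gamma_n$, by distinguishing the $2^n$ values of $\bar b$.

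Finally, fix $w\in\{0,1\}^n$. Consider the structure on $\mathbb N$ with the usual $0$ and $s$, and with
$$Q=\{e\},\qquad\mathsf{In}=\{0\},\qquad\mathsf{Out}=\mathbb N\setminus\{n\},\qquad E_a=\{(j-1,j)\mid 1\le j\le n,\ w_j=a\}.$$
The only path from $0$ to $n$ is labelled $w$, and all outputs of machine $e$ are true here. So this structure satisfies every axiom of $T$ except $\alpha_w$, and it falsifies $\gamma_n$. Hence every $T$-proof of $\gamma_n$ contains all $2^n$ sentences $\alpha_w$ as lines. ∎

## 7 Conclusion

Over a finite signature with equality, finitely many axiom schemes can be replaced by finitely many axioms with new sorts. The replacement preserves the models, and it preserves the length of Hilbert-style proofs up to a polynomial. In particular, a proof from the finite theory can be converted in polynomial time into a proof from the original induction axioms.

Among theories with polynomial-time recognisable axioms, such a replacement exists exactly for those that are p-equivalent to a printable theory. In general, an exponential cost in translating back is sufficient, and for some theories it is necessary.

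These results concern the size of proofs in calculi that allow lemmas. They do not address proof search in resolution or superposition, and we have not tested the encoding with a theorem prover. It remains to be seen whether an encoding with the same guarantees can also perform well in practice.
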